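# How much of congestion pricing can on-ramp metering replace? Corridor problems with heterogeneous commuters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far time-varying on-ramp metering, without tolls, can reduce the equilibrium cost in a corridor with tandem bottlenecks. The constant meters examined in earlier work leave every commuting cost unchanged. We first show that the best metering cost equals the dynamic system optimal (DSO) cost of a virtual population, up to an explicit error that vanishes as individual ramp demands become small. For homogeneous commuters, the virtual and actual populations coincide, so metering approaches the first best. We then determine the leading term of their remaining loss in a smoothly tapering corridor with $N$ ramps and piecewise linear schedule delay cost. It is of order $N^{-1/2}$, and its sharp coefficient $5/(3\sqrt3)$ is attained by an L-shaped tiling of capacity and time. No toll-free control under which commuters from one origin bear equal costs has a better order. Finally, we show that a Pareto improvement by metering on the queue replacement equilibrium generically exists if and only if commuters are heterogeneous, and that it must create a freeway queue.

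## 1 Introduction

### 1.1 Background

In the bottleneck model of Vickrey (1969), the optimal toll has the same time profile as the queueing delay in the dynamic user equilibrium (DUE). Fu et al. (2022) extended this fact to corridors with tandem bottlenecks. Sakai et al. (2024) named it the queue replacement principle (QRP) and proved it for commuters who differ in their value of schedule delay.

Sakai et al. (2024) also compared pricing with on-ramp metering. They set each meter to the difference between two adjacent bottleneck capacities. The queues then move from the freeway to the ramps, and nobody's cost changes. They concluded that metering brings no significant benefit in this model.

That finding concerns one plan. A meter can vary its rate over time and thereby influence when the users of its ramp travel. However, it cannot distinguish between those users, and capacity withheld from an upstream ramp may be lost at the upstream bottlenecks. It is therefore natural to ask how much of the benefit of pricing the best metering plan delivers.

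### 1.2 Purpose

We answer this question in three parts. In part (I), we reduce the design of meters to a scheduling problem and compare it with a DSO problem in which the values of schedule delay are replaced by virtual values. This identifies the loss caused by heterogeneity. In part (II), we write the homogeneous problem as a planar packing problem, which identifies the loss caused by tandem bottlenecks. In part (III), we require that no commuter be harmed. Parts (I) and (II) do not assume the QRP.

### 1.3 Literature review

The closest work is Shen and Zhang (2010). For several on-ramps feeding one downstream bottleneck, they showed that time-dependent meters can separate the origins in time and yield a Pareto improvement. We borrow this separation idea. Fosgerau (2011) obtained a related gain from a fast lane, and Lamotte et al. (2022) found that heterogeneous flexibility reduces the savings from randomly assigned priority. All three studies have a single bottleneck. Arnott et al. (1993) studied metering in a small merging network. Later work on the QRP treats route choice and distributed preferred arrival times (Sakai et al., 2025, 2026). To our knowledge, optimal metering with departure time choice and an arbitrary number of active bottlenecks has not been characterized.

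Two tools come from other fields. Our virtual values apply the ironing of Myerson (1981) in the form used for wasteful payments by Hartline and Roughgarden (2008); see also Sidney (1975) for its scheduling counterpart. Our geometric lower bound follows the strategy of the moment theorem of Fejes Tóth (1972), with staircase cells like those of Dumitrescu and Tóth (2015). For lattices, L-shaped tiles and the constant $5/(3\sqrt3)$ appear in Wong and Coppersmith (1974).

The contributions are as follows.

1. **A replacement principle for metering.** In every corridor, a virtual DSO problem gives the optimal metering cost up to an explicit error (Theorem 3.1).
2. **The exact loss.** For homogeneous commuters, we find the leading term of the gap to the first best (Theorem 4.1). Its order is optimal over a much larger class of controls (Theorem 4.2).
3. **A criterion for Pareto improvement.** The single-bottleneck Pareto improvement disappears for homogeneous commuters under the QRP, and heterogeneity restores one (Theorem 5.1).

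### 1.4 Structure of this paper

Section 2 describes the model. Sections 3, 4 and 5 contain parts (I), (II) and (III), and Section 6 concludes. The proofs are collected in Appendix B.

## 2 Model settings

### 2.1 Network and commuters

There are $N$ origins, each with an on-ramp. Commuters from origin $i$ pass bottlenecks $i,i-1,\dots,1$, which are first-in-first-out point queues with capacities $\mu_1\ge\dots\ge\mu_N>0$. Put $\mu_{N+1}=0$ and $\bar\mu_i=\mu_i-\mu_{i+1}$. Free-flow travel times only shift clocks and add constants to costs, so we set them to zero.

Origin $i$ has a mass $Q_{i,k}>0$ of commuters in group $k=1,\dots,K$. Write

$$S_{i,k}=\sum_{l\le k}Q_{i,l},\qquad Q_i=S_{i,K},\qquad Q_{\max}=\max_iQ_i .$$

A group $k$ commuter arriving at time $t\in\mathbb R$ bears the queueing delay plus $\beta^kc(t)$, where $1=\beta^1>\dots>\beta^K>0$. Put $\beta^{K+1}=0$ and $\bar\beta^k=\beta^k-\beta^{k+1}$. The function $c$ is continuous and piecewise $C^1$, with $c(0)=0$ and $\dot c>-1$. It increases strictly and without bound as $t$ moves away from $0$ in either direction.

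Let $\Gamma(s)=[t^-(s),t^+(s)]$ be the sublevel set of $c$ of length $s$, and let $\bar c(s)$ be its level. In the *linear case*, $c(t)=\max\{-\gamma_-t,\gamma_+t\}$ with $\gamma_-<1$. Then $\bar c(s)=\delta s$, where $\delta=\gamma_-\gamma_+/(\gamma_-+\gamma_+)$.

Define the *folded time* $s(t)\ge0$ by $\bar c(s(t))=c(t)$. This map preserves Lebesgue measure. Flow rates can therefore be pushed forward from $t$ to $s$, or pulled back, preserving all capacity constraints and the mass in every $\Gamma(C)$. We use $t$ for clock time and $s$ for folded time.

### 2.2 Equilibrium under a metering plan

**Definition 2.1.** A *metering plan* consists of measurable rates $m_i(t)$, bounded below by a positive constant, such that

$$\sum_{j\ge i}m_j(t)\le\mu_i\qquad\forall i,\ \forall t. \tag{1}$$

Condition (1) keeps the freeway free of queues. Positivity avoids any ambiguity about waiting at a closed ramp, and closures are recovered as limits. With $u_i(t)$ the ramp delay and $\rho_{i,k}$ the commuting cost, the equilibrium conditions are as follows.

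**[DUE-M]**

$$\begin{aligned}
&0\le q_{i,k}(t)\ \perp\ u_i(t)+\beta^kc(t)-\rho_{i,k}\ge0,\\
&0\le u_i(t)\ \perp\ m_i(t)-\textstyle\sum_kq_{i,k}(t)\ge0,\\
&\textstyle\int q_{i,k}(t)\,dt=Q_{i,k},\qquad t-u_i(t)\ \text{is strictly increasing}.
\end{aligned}$$

The sorting property of Akamatsu et al. (2021) carries over to time-varying rates.

**Lemma 2.1.** Define $C_{i,k}$ by $\int_{\Gamma(C_{i,k})}m_i\,dt=S_{i,k}$. Then [DUE-M] has a solution with

$$u_i(t)=\sum_l\bar\beta^l\big(\bar c(C_{i,l})-c(t)\big)_+,\qquad \rho_{i,k}=\sum_{l\ge k}\bar\beta^l\,\bar c(C_{i,l}), \tag{2}$$

and every solution has these commuting costs.

Some results use the following assumption.

**Assumption 2.1.** All $\bar\mu_i$ are positive, and $T_i=Q_i/\bar\mu_i$ satisfies $T_1<\dots<T_N$.

The constant plan $m_i=\bar\mu_i$ gives $C_{i,k}=T_{i,k}\equiv S_{i,k}/\bar\mu_i$. We denote its costs by $\rho^{\rm RM}_{i,k}$ and its total cost by $Z^{\rm RM}$. The DSO and DUE total costs are $Z^{\rm SO}$ and $Z^{\rm UE}$. We use two known results.

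- If $K=1$ and Assumption 2.1 holds, the flows $\bar\mu_i$ on $\Gamma(T_i)$ are system optimal (Fu et al., 2022, Proposition 2.1). In the linear case, $Z^{\rm SO}=\frac\delta2\sum_iQ_iT_i=Z^{\rm RM}/2$.
- Under Assumption 3.1 and the QRP condition of Sakai et al. (2024), the costs $\rho^{\rm RM}_{i,k}$ equal the DUE costs (their Theorem 5.1).

For $K=1$, the hypotheses of the second result reduce to Assumption 2.1 and

$$\dot c(t)<\bar\mu_i/\mu_{i+1}\qquad\forall i<N,\ \forall t. \tag{3}$$

That result is used only to interpret the constant plan as the no-policy benchmark.

## 3 Optimal metering problem

Section 3.1 formulates the problem, Section 3.2 relates it to a DSO problem, and Section 3.3 compares metering with pricing.

### 3.1 Formulation of the optimal metering problem

Let $Z^{\rm M}$ be the infimum of $\sum_{i,k}Q_{i,k}\rho_{i,k}$ over all metering plans. Lemma 2.1 allows us to remove the equilibrium constraints.

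**Lemma 3.1.** $Z^{\rm M}$ is the value of the following problem in folded time.

**[OM]**

$$\inf_{m\ge0,\ C\ge0}\ \sum_{i,k}\bar\beta^kS_{i,k}\,\bar c(C_{i,k})\qquad\text{s.t.}\quad\sum_{j\ge i}m_j(s)\le\mu_i,\quad\int_0^{C_{i,k}}m_i(s)\,ds\ge S_{i,k}.$$

The constant plan can be suboptimal even in a small corridor. Take the linear case with $K=1$, $\mu=(3,2,1)$, $Q=(10,11,12)$ and $\gamma_+<1/2$. The QRP holds, and $Z^{\rm UE}=Z^{\rm RM}=365\delta$. Using rates $(1,2,0)$ for $s\le5.5$ and $(2,0,1)$ afterwards gives $C=(7.75,\,5.5,\,17.5)$ and a total cost of $348\delta$.

### 3.2 Virtual values and the replacement principle

**Definition 3.1.** Put $G_{i,k}=\sum_{l\le k}\bar\beta^lS_{i,l}$, with $G_{i,0}=S_{i,0}=0$. Let $\hat G_i$ be the least concave majorant of the points $(S_{i,k},G_{i,k})$. The *virtual value* $\nu_{i,k}$ is the slope of $\hat G_i$ on $[S_{i,k-1},S_{i,k}]$. A *block* is a maximal set of groups at one origin with the same virtual value.

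Since $G_{i,k}$ increases strictly in $k$ and $G_{i,k}\le S_{i,k}$, we have $1\ge\nu_{i,1}\ge\dots\ge\nu_{i,K}>0$. Consider the following linear program.

**[DSO-V]**

$$Z^{\rm V}=\min_{q\ge0}\ \sum_{i,k}\nu_{i,k}\int\bar c(s)\,q_{i,k}(s)\,ds\qquad\text{s.t.}\quad\sum_{j\ge i}\sum_kq_{j,k}(s)\le\mu_i,\quad\int q_{i,k}\,ds=Q_{i,k}.$$

With $\beta^k$ in place of $\nu_{i,k}$, this is the usual DSO problem, whose value is $Z^{\rm SO}$.

**Theorem 3.1 (Replacement principle for metering).** In every corridor, [DSO-V] has an optimal solution. Its last folded arrival time $T^*$ is at most $\sum_iQ_i/\mu_i$, and

$$Z^{\rm V}\ \le\ Z^{\rm M}\ \le\ Z^{\rm V}+2\,\bar c(2T^*)\sqrt{\mu_1T^*Q_{\max}} .$$

Suppose that demand is spread over more and more ramps, so that $Q_{\max}\to0$ while $\mu_1$ and $T^*$ stay bounded. The best metering of the actual population then performs like the best pricing of the virtual population. The proof is constructive: it solves one linear program, groups ramps with similar capacities, and lets the ramps of each group take turns.

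### 3.3 Comparison between metering and pricing

**Proposition 3.1.**

(a) $Z^{\rm V}=Z^{\rm SO}$ if $K=1$, and $Z^{\rm V}>Z^{\rm SO}$ if $K\ge2$.

(b) In the linear case under Assumption 2.1, if $Q_{i,k}=Q_i/K$ and $\beta^k=(K+1-k)/K$, then

$$\frac{Z^{\rm RM}-Z^{\rm V}}{Z^{\rm RM}-Z^{\rm SO}}=\frac{K+2}{2K+1}.$$

In (b), metering many small ramps yields the whole benefit of pricing with one group, four fifths of it with two groups, and one half as $K\to\infty$. The shortfall arises because groups at one ramp can be sorted only by making some of them wait.

## 4 Exact loss for homogeneous commuters

This section assumes $K=1$ and the linear case. Section 4.1 states the result, Section 4.2 explains its geometry, and Section 4.3 considers more general controls.

### 4.1 The square-root law

Fix $H\in C^1[0,1]$ with $H>0$, $H'<0$ and $\int_0^1H=1$. For each $N$, consider the corridor defined by

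$$Q_i=\frac1N,\qquad\int_0^{\mu_i}H(x)\,dx=\frac{N-i+1}{N}. \tag{4}$$

Here $T_i$ is the mean of $H$ over $[\mu_{i+1},\mu_i]$. Thus $H$ describes the DSO window length as a function of local capacity, and Assumption 2.1 holds.

**Theorem 4.1 (Square-root law).** For the corridors (4),

$$\lim_{N\to\infty}\sqrt N\,\big(Z^{\rm M}-Z^{\rm SO}\big)=\frac{5\,\delta}{3\sqrt3}\int_0^1H(x)\sqrt{|H'(x)|}\,dx .$$

Let $\rho^{\rm SO}_i=\delta T_i$ be the commuting cost under optimal pricing. Let $p_i^{\max}=\delta(T_i-T_{i-1})$, with $T_0=0$, be the peak optimal price at bottleneck $i$. Written as a Riemann sum, the theorem says

$$Z^{\rm M}-Z^{\rm SO}\ \sim\ \frac5{3\sqrt3}\sum_iQ_i\sqrt{\rho_i^{\rm SO}\,p_i^{\max}} .$$

At a single bottleneck, serving $N$ equal ramps in turn leaves a relative loss of only $1/N$. Tandem bottlenecks therefore change the order of the loss.

The ratio $Z^{\rm M}/Z^{\rm RM}$ tends to $1/2$ and does not depend on $\gamma_\pm$. For each $N$, condition (3) holds when $\gamma_+$ is small enough. Hence metering can nearly halve the DUE cost in corridors that satisfy the QRP. For fixed $\gamma_+$, condition (3) fails at large $N$, but Theorem 4.1 does not require it.

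### 4.2 Packing formulation

Regard capacity as an interval, of which origin $i$ may use only $[0,\mu_i]$. A *packing* consists of numbers $C_i$ and disjoint measurable sets $A_i\subset[0,\mu_i]\times[0,C_i]$ of area $1/N$. Put $A=\bigcup_iA_i$ and $\Omega=\{(x,s):0\le x\le1,\ 0\le s\le H(x)\}$. The *excess* of a packing is

$$E=\sum_i\int_{A_i}\big[(C_i-s)+(H(x)-H(\mu_i))\big]\,dx\,ds+\int_{A\triangle\Omega}|H(x)-s|\,dx\,ds. \tag{5}$$

All terms are nonnegative. They measure waiting at the ramp, the use of capacity that is more valuable to upstream origins, and deviation from the DSO region.

**Lemma 4.1.** $Z^{\rm M}-Z^{\rm SO}=\delta\inf E+O(1/N)$, where the infimum is over all packings.

A short opening period reduces the first term of (5), but it needs a wide set $A_i$ and so raises the second. The next lemma gives the sharp bound on this trade-off.

**Lemma 4.2.** Let $R$ be an axis-parallel rectangle and $g>0$. Take at most $n$ sites in $R$, including its upper right corner. Let $f(x,s)$ be the minimum of $g(X-x)+(Y-s)$ over sites $(X,Y)$ with $X\ge x$ and $Y\ge s$. Then

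$$\int_Rf\ \ge\ \frac5{3\sqrt3}\sqrt{\frac gn}\;|R|^{3/2}.$$

The bound is approached by L-shaped cells made of three equal rectangles. In the corresponding plan, a typical ramp opens for two consecutive periods of folded time. Its rate is doubled in the period farther from the preferred arrival time.

### 4.3 Other toll-free controls

**Definition 4.1.** A *toll-free state* assigns to each commuter from origin $i$ a departure time $\tau$, bottleneck passage times $\sigma_j$ and an arrival time $t$, with $\tau\le\sigma_i\le\dots\le\sigma_1\le t$. The flow rate through bottleneck $j$ is at most $\mu_j$, and the cost $t-\tau+c(t)$ is the same for all commuters from one origin.

This includes equilibria with freeway queues, mainline meters, and arbitrary priority rules between origins.

**Theorem 4.2.** For the corridors (4), there is $c_0>0$, depending only on $H$ and $\gamma_\pm$, such that for all large $N$ every toll-free state has total cost at least $Z^{\rm SO}+c_0N^{-1/2}$.

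## 5 Pareto improvement by metering

The example in Section 3.1 harms origin 3. We now ask whether such harm can be avoided. An equilibrium is *Pareto improving* if $\rho_{i,k}\le\rho^{\rm RM}_{i,k}$ for all $i,k$, with at least one strict inequality.

We also allow *unrestricted plans*, which need not satisfy (1). Under such a plan, released vehicles may queue on the freeway, and the departure time condition applies to the sum of ramp and freeway delays.

**Theorem 5.1.** Suppose that Assumption 2.1 holds.

(a) No metering plan satisfying (1) is Pareto improving.

(b) If $K=1$ and (3) holds, no unrestricted plan has a Pareto improving equilibrium.

(c) If $K\ge2$, $N\ge2$ and $T_{1,1}\ne T_{j,l}$ for all $j\ge2$ and all $l$, some unrestricted plan has a Pareto improving equilibrium. It differs from the constant plan only at ramp 1.

In (c), a short freeway queue lets the least flexible commuters of origin 1 finish earlier. Upstream commuters wait correspondingly less at their ramps. Table 1 summarizes the comparison when the QRP holds.

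**Table 1.** Comparison of the policies.

| Policy | Total cost | Pareto improvement |
|---|---|---|
| Constant metering | $Z^{\rm UE}$ | No |
| Optimal metering, $K=1$ | Near $Z^{\rm SO}$ for small ramps | No, even with freeway queues |
| Optimal metering, $K\ge2$ | Near $Z^{\rm V}>Z^{\rm SO}$ for small ramps | Generically yes, but only with freeway queues |

## 6 Conclusion

The neutrality of metering under the QRP is a property of the constant plan. With time-varying rates and many small ramps, metering achieves the system optimum of a virtual population. For homogeneous commuters this is the true optimum, and the leading term of the loss is explicit. These gains necessarily harm someone when the windows are nested and the freeway is kept free of queues.

The model assumes unlimited ramp storage and no choice of ramp. Two questions remain open: the sharp constant for the larger class of Theorem 4.2, and the limiting optimal cost for heterogeneous commuters when freeway queues are allowed.

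## Appendix A. List of notations

| Symbol | Meaning |
|---|---|
| $\mu_i,\ \bar\mu_i$ | Bottleneck capacity and capacity difference |
| $Q_{i,k},\ S_{i,k}$ | Mass of group $k$ and of groups $1,\dots,k$ at origin $i$ |
| $\beta^k,\ \nu_{i,k}$ | Actual and virtual values of schedule delay |
| $\Gamma(s),\ \bar c(s)$ | Window of length $s$ and schedule delay cost at its ends |
| $m_i,\ C_{i,k}$ | Metering rate and window length of groups $1,\dots,k$ |
| $T_{i,k},\ T_i$ | Window lengths under the constant plan |

## Appendix B. Proofs

### B.1 Proof of Lemma 2.1

We omit the index $i$ and put $C_0=0$. Let group $k$ use the whole rate $m$ on $\Gamma(C_k)\setminus\Gamma(C_{k-1})$. With (2),

$$u+\beta^kc=\sum_{l<k}\bar\beta^l(\bar c(C_l)-c)_++\sum_{l\ge k}\bar\beta^l\max\{\bar c(C_l),c\}\ge\rho_k,$$

with equality where group $k$ travels. Also, $u$ vanishes outside $\Gamma(C_K)$, and $t-u(t)$ increases strictly because $\dot c>-1$. This proves existence.

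In any solution, treat unused capacity as group $K+1$, with $\rho_{K+1}=0$. Put $\theta_k=(\rho_k-\rho_{k+1})/\bar\beta^k$. Subtracting the conditions of adjacent groups shows that $c\le\theta_k$ where group $k$ travels, and $c\ge\theta_k$ where group $k+1$ travels. All groups have positive mass, so $\theta_k$ is nondecreasing. Hence groups $1,\dots,k$ use exactly the capacity in $\{c\le\theta_k\}$, which gives $\theta_k=\bar c(C_k)$. ∎

### B.2 Proof of Lemma 3.1

By (2), each plan gives a feasible point of [OM] with the same total cost. Conversely, for a feasible point $(m,C)$, set

$$m_i^\varepsilon(s)=(1-\varepsilon)\,m_i((1-\varepsilon)s)+\varepsilon\mu_N/N.$$

This is a metering plan whose window lengths are at most $C_{i,k}/(1-\varepsilon)$. Let $\varepsilon\to0$. ∎

### B.3 Proof of Theorem 3.1

**Existence.** A minimizing sequence for [DSO-V] is bounded in $L^\infty$. It is tight because $\nu_{i,k}>0$ and $\bar c\to\infty$. A weak-* limit point is therefore feasible and optimal.

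Write $q_j=\sum_kq_{j,k}$ for an optimal solution. At almost every $s<T^*$ some bottleneck is saturated, since otherwise later flow could be moved to a cheaper time. Thus $\sum_jq_j(s)/\mu_j\ge1$ there, and integration gives $T^*\le\sum_jQ_j/\mu_j$.

**Lower bound.** For any numbers $\theta_k$, summation by parts gives

$$\sum_k\bar\beta^kS_{i,k}\theta_k-\sum_k\nu_{i,k}Q_{i,k}\theta_k=\sum_{k<K}\big(\hat G_i(S_{i,k})-G_{i,k}\big)(\theta_{k+1}-\theta_k). \tag{6}$$

The right side is nonnegative if $\theta$ is nondecreasing. It is zero if $\theta$ is constant on blocks, because $\hat G_i(S_{i,k})=G_{i,k}$ at the end of each block.

For a given plan, take $\theta_k=\bar c(C_{i,k})$. The equilibrium flow is feasible for [DSO-V], and group $k$ arrives in $\Gamma(C_{i,k})$. The total cost is therefore at least $\sum_{i,k}\nu_{i,k}Q_{i,k}\bar c(C_{i,k})\ge Z^{\rm V}$.

**Upper bound.** Fix $\eta>0$. Let zone $g=0,1,\dots$ consist of the origins with $g\eta\le\mu_i<(g+1)\eta$. Let $y_g(s)$ be the total optimal flow from zones $0,\dots,g$, with $y_{-1}=0$. Then $y_g<(g+1)\eta$.

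At each $s\le T^*$, postpone the amount $\min\{y_g,\eta\}-\min\{y_{g-1},\eta\}$ of the flow of zone $g$ to time $s+T^*$, proportionally over its origins and groups. The postponed mass is at most $\eta T^*$ and includes all of zone 0.

Zone 0 keeps its feasible pattern, shifted by $T^*$. For $g\ge1$, the new flow from zones $0,\dots,g$ is $(y_g-\eta)_+$ before $T^*$ and at most $\eta$ afterwards. It never exceeds $g\eta$. Consequently, the new flow of each zone $g\ge1$ can be divided among its origins in any way without violating (1).

In such a zone, list the blocks in nonincreasing order of virtual value, with values $\nu_n$ and masses $M_n\le Q_{\max}$. This order respects the order of the groups at each origin. Give the whole flow of the zone to the blocks in turn, so that block $n$ is served in $[e_{n-1},e_n]$, where $e_0=0$ and $e_n\le2T^*$. Set $C_{i,k}=e_n$ on block $n$. By (6), the zone contributes

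$$\sum_n\nu_nM_n\bar c(e_n)\le\sum_n\nu_nM_n\bar c(e_{n-1})+Q_{\max}\,\bar c(2T^*)$$

to [OM]. Serving higher values first minimizes the virtual cost of a given total flow. The sum on the right is thus at most the virtual cost of the zone after postponement. That cost exceeds its original virtual cost by at most $\bar c(2T^*)$ per unit of postponed mass.

In zone 0, set $C_{i,k}=2T^*$, which costs at most $\bar c(2T^*)$ per unit of mass. There are at most $\mu_1/\eta$ other zones. Hence

$$Z^{\rm M}\le Z^{\rm V}+\bar c(2T^*)\big(\eta T^*+\mu_1Q_{\max}/\eta\big).$$

Choose $\eta=\sqrt{\mu_1Q_{\max}/T^*}$. ∎

### B.4 Proof of Proposition 3.1

(a) If $K=1$, then $\nu_{i,1}=1$. For $K\ge2$, let $F_i$ be the concave function with $F_i(0)=0$ and slope $\beta^k$ on $[S_{i,k-1},S_{i,k}]$. Then $G_{i,k}=F_i(S_{i,k})-\beta^{k+1}S_{i,k}$. Hence $\hat G_i\le F_i$, with equality at both ends. The inequality is strict at each interior $S_{i,k}$, since $F_i$ has a kink there and $G_{i,k}<F_i(S_{i,k})$.

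In an optimum of [DSO-V], we may arrange the groups of each origin in order of $k$. Their mean values of $\bar c$ then satisfy $\theta_{i,1}<\dots<\theta_{i,K}$. The virtual cost of this flow exceeds its actual cost by

$$\sum_i\sum_{k<K}(F_i-\hat G_i)(S_{i,k})\,(\theta_{i,k+1}-\theta_{i,k})>0.$$

(b) Put $\Lambda=\delta\sum_iQ_iT_i$. By (2), $Z^{\rm RM}=(K+1)(2K+1)\Lambda/(6K^2)$.

The DSO objective is the sum over $l$ of $\bar\beta^l$ times the homogeneous cost of the demands $S_{i,l}=lQ_i/K$. The sorted constant flow minimizes all these terms at once, so $Z^{\rm SO}=Z^{\rm RM}/2$.

Since $G_{i,k}$ is convex in $k$, each origin has one block, with value $(K+1)/(2K)$. Thus $Z^{\rm V}=(K+1)\Lambda/(4K)$, and the formula follows. ∎

### B.5 Proof of Lemma 4.1

Take a feasible point of [OM], and reduce $C_i$ until $\int_0^{C_i}m_i=Q_i$. The sets

$$A_i=\Big\{(x,s):s\le C_i,\ \sum_{j>i}m_j(s)<x\le\sum_{j\ge i}m_j(s)\Big\}$$

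form a packing. Conversely, the lengths of the horizontal sections of a packing are feasible rates. So $Z^{\rm M}=\delta\inf\sum_iQ_iC_i$ over packings.

Since $\int_A(H-s)=\int_\Omega(H-s)-\int_{A\triangle\Omega}|H-s|$, formula (5) becomes

$$E=\sum_iQ_iC_i-\sum_iQ_iH(\mu_i)+\tfrac12\int_0^1H^2.$$

Finally, both $\sum_iQ_iH(\mu_i)$ and $2Z^{\rm SO}/\delta=\sum_iQ_iT_i$ equal $\int H^2+O(1/N)$. ∎

### B.6 Proof of Lemma 4.2

Rescale $x$ so that $g=1$. Reflect both axes so that each site serves its upper right quadrant. We may assume that there are exactly $n$ distinct sites.

**Counting columns.** Insert the sites $z_j=(X_j,Y_j)$ in nonincreasing order of $X_j+Y_j$. Let $V_j$ be the part of $R$ in the quadrant of $z_j$ and in no earlier quadrant. These cells partition $R$, and $f=(x-X_j)+(s-Y_j)$ on $V_j$.

The union of the earlier quadrants is bounded below by a nonincreasing step function. Its jumps occur at the earlier sites that are minimal in the coordinatewise order. Hence $V_j$ consists of $r_j\ge0$ adjacent rectangular columns standing on $s=Y_j$ and starting at $x=X_j$.

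Each change of height between columns comes from a minimal earlier site above and to the right of $z_j$. That site ceases to be minimal when $z_j$ is inserted, which can happen to it only once. Therefore $\sum_jr_j\le2n$.

**One cell.** Fix $\lambda>0$ and move the site of a cell $V$ with $r$ columns to the origin. Removing the part with $x>\lambda$ does not decrease $\int_V(\lambda-x-s)$. We may thus assume that the column widths $a_1,\dots,a_r\ge0$ leave $e=\lambda-\sum_la_l\ge0$.

A column of width $a$, midpoint $\xi$ and height $y$ contributes

$$a\Big(y(\lambda-\xi)-\frac{y^2}2\Big)\le\frac a2(\lambda-\xi)^2=\int_{\xi-a/2}^{\xi+a/2}\frac{(\lambda-x)^2}2\,dx-\frac{a^3}{24}.$$

Summing over the columns gives

$$\int_V(\lambda-x-s)\le\frac16\Big(\lambda^3-e^3-2\sum_l(a_l/2)^3\Big)\le\frac{\lambda^3}6\Big(1-\frac1{(2r+1)^2}\Big).$$

The last step holds because the $2r+1$ nonnegative numbers being cubed and subtracted sum to $\lambda$.

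**Summation.** The last expression is increasing and concave in $r$. Jensen's inequality gives $\lambda|R|-\int_Rf\le\frac4{25}n\lambda^3$. Take $\lambda^2=25|R|/(12n)$. ∎

### B.7 Proof of Theorem 4.1: lower bound

For a packing, define $e$ on $\Omega$ by $e=(C_i-s)+H(x)-H(\mu_i)$ on $A_i$ and by $e=H(x)-s$ outside $A$. Then $e\ge0$ and $E\ge\int_\Omega e$.

Fix $[a,b]\subset[0,1]$ and a small $\varepsilon>0$. Put

$$R=[a,b]\times[0,H(b)-\varepsilon],\qquad g=\min_{[a,b]}|H'|,\qquad\varepsilon_0=\varepsilon\min\{1,\min_{[0,1]}|H'|\}.$$

For each origin with $\mu_i\in[a,b+\varepsilon]$, place a site at $(\min\{\mu_i,b\},\min\{C_i,H(b)-\varepsilon\})$. Add a finite grid of sites, independent of $N$, that contains the upper right corner of $R$ and makes $f\le\varepsilon_0$ throughout $R$.

Then $e\ge f$ on $R$. Indeed, a point of $A_i$ with $\mu_i\le b+\varepsilon$ can use the site of origin $i$, and $e\ge\varepsilon_0$ at all other points. The number of sites is at most $N\big(\int_a^bH+\varepsilon H(0)\big)+O(1)$. By Lemma 4.2, uniformly over packings,

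$$\sqrt N\int_Re\ \ge\ \frac{5\sqrt g}{3\sqrt3}\cdot\frac{\big((b-a)(H(b)-\varepsilon)\big)^{3/2}}{\big(\int_a^bH+\varepsilon H(0)\big)^{1/2}}-o(1).$$

Sum over the intervals of a partition of $[0,1]$. Let $N\to\infty$, then $\varepsilon\to0$, and then let the mesh tend to zero. Lemma 4.1 gives the lower bound. ∎

### B.8 Proof of Theorem 4.1: upper bound

Put $h=N^{-1/2}$ and $\zeta=h^{2/3}$. Fix an irrational $\alpha\in(0,1/2)$, a partition $0=\xi_0<\dots<\xi_L=1$ and numbers $w_1,\dots,w_L>0$. Call $\xi_1,\dots,\xi_{L-1}$ the *seams*, and put $B=\max_l\max\{w_l,3/w_l\}$. Implied constants may depend on these choices, and $N$ is large.

An unused boundary layer of width $h$ would cost as much as the main term. Steps 2 to 5 prevent such losses.

**Step 1: regular tiles.** In strip $l$, write $w=w_l$. Take the corners $(X,Y)=(wh(j+r\alpha),\,rh/w)$ for $j,r\in\mathbb Z$. To each corner attach the L-shaped tile

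$$\big(X-(1-\alpha)wh,\,X\big]\times\big(Y-\tfrac hw,\,Y\big]\ \cup\ \big(X-\alpha wh,\,X\big]\times\big(Y-\tfrac{2h}w,\,Y-\tfrac hw\big].$$

These tiles have area $h^2$. They partition the plane, because the upper pieces of row $r$ alternate with the lower pieces of row $r+1$. Over one tile,

$$\operatorname{mean}(X-x)=\tfrac12wh\big(\alpha^2+(1-\alpha)^2\big),\qquad\operatorname{mean}(Y-s)=\frac{h(1+2\alpha)}{2w}. \tag{7}$$

Keep the tiles with $\xi_{l-1}+wh\le X\le\xi_l$ and $3h/w\le Y\le H(X)-\zeta$. They lie in $\Omega$ and in their own strip.

**Step 2: filler tiles.** The uncovered part of $[0,1]\times(0,Bh]$ has vertical sections of length between $h/B$ and $Bh$. Cut it by vertical lines into tiles of area $h^2$. Their widths lie between $h/B$ and $Bh$.

At each seam, the uncovered part of $[\xi_l-Bh,\xi_l+Bh]\times(Bh,H(\xi_l)-\zeta]$ has horizontal sections of length at least $\alpha w_{l+1}h$. Cut it by horizontal lines into tiles of area $h^2$.

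Discard the last remainder in each of these $L$ regions. The corner of a filler is the upper right corner of the rectangular slice containing it. Fillers lie in $\Omega$, have total area $O(h)$, and are within $O(h)$ of their corners. Apart from the remainders, a point of $\Omega$ is uncovered only if

$$s>H(x)-2\zeta,\qquad x\le w_1h,\qquad\text{or}\qquad x\ge1-w_Lh. \tag{8}$$

**Step 3: counting.** For an interval $I\subset[0,1]$, let $n(I)$ be the total area of the tiles with $X\in I$. Let $d(I)$ be the total demand of the ramps with $\mu_i\in I$. By (4), $d(I)=\int_IH+O(h^2)$.

Within $[\xi_{l-1}+wh,\xi_l]$, cut $I$ into half-open pieces of length $wh$ and one shorter piece. Over a piece near $x$, the admissible rows are $1\le r\le w(H(x)-\zeta)/h$, up to $O(1)$ exceptions. A full piece contains one corner per row. The sequence $r\alpha$ is equidistributed modulo one, uniformly over intervals, so the shorter piece contains its proportional number of corners up to $o(1/h)$. The bottom fillers add $O(h|I|+h^2)$ to $n(I)$. Therefore

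$$n(I)=d(I)-\zeta|I|+O(h|I|)+\Delta(I), \tag{9}$$

where $|\Delta(I)|=O(h)$ uniformly in $I$. If $I$ is farther than $Bh$ from every seam, then

$$-H(0)w_1h-o(h)\le\Delta(I)\le o(h),$$

again uniformly. The term in $w_1$ accounts for the missing corners in $[0,w_1h)$.

**Step 4: assigning tiles to ramps.** Add fictitious ramps of demand $h^2$ at $1+h^2,1+2h^2,\dots$, and extend $d$ accordingly. Process the tiles in nondecreasing order of $X$. Give each tile to the free ramp with the smallest position $\mu\ge X$. The tile becomes that ramp's set $A_i$, with $C_i=Y$.

Suppose that a tile at $X$ has just been given to the ramp at $\mu$. Let $x_0$ be the last free ramp position below $\mu$, or $0$ if there is none. Every ramp in $(x_0,\mu]$ holds a tile whose corner has abscissa in $(x_0,X]$. Thus $d((x_0,\mu])\le n((x_0,X])$, and (9) gives

$$d((X,\mu])+\tfrac12\zeta\,(X-x_0)\le\Delta((x_0,X]).$$

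Hence $\mu-X=O(h)$ and $X-x_0=O(h^{1/3})$. Moreover, $\mu-X=o(h)$ uniformly, unless $X$ is within $O(h^{1/3})$ of a seam. Together with (9), this has three consequences.

- The sum of $h^2(\mu-X)$ over all tiles is $o(h)$.
- The tiles given to fictitious ramps have total area $o(h)$. We discard them.
- The unassigned demand in any interval $I\subset[0,1]$ is $O(\zeta|I|+h)$. In $(0,\sqrt h]$, it is at most $H(0)w_1h+o(h)$.

**Step 5: unassigned ramps.** We place these ramps outside $\Omega$, where a unit of mass contributes $C_i-H(\mu_i)$ to (5).

For $j\ge1$, the unassigned demand in $(j\sqrt h,(j+1)\sqrt h]$ is $O(h)$. Put it in a box of height $O(\sqrt h)$ over $((j-1)\sqrt h,j\sqrt h]$, with base at $s=H((j-1)\sqrt h)$. Let $C_i$ be the top of the box. The total unassigned demand is $O(\zeta)$, so these boxes contribute $O(\zeta\sqrt h)=o(h)$.

For an unassigned ramp with $\mu_i\le\sqrt h$, take $A_i=(\mu_{i+1},\mu_i]\times(2H(0),C_i]$ with $C_i=2H(0)+T_i$. These sets lie above all the others and contribute at most $3H(0)^2w_1h+o(h)$.

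**Step 6: the excess.** By (8), the unused part of $\Omega$ contributes at most $H(0)^2(w_1+w_L)h+O(\zeta^2)+o(h)$. Fillers contribute $O(h^2)$. For the regular tiles, use (7), (9) and the first consequence in Step 4. With $w(x)=w_l$ on strip $l$, we obtain

$$\limsup_{N\to\infty}\frac Eh\le\int_0^1H\left[\frac{1+2\alpha}{2w}+\frac{|H'|\,w}2\big(\alpha^2+(1-\alpha)^2\big)\right]dx+4H(0)^2(w_1+w_L).$$

Let the two end strips have length $\varepsilon$, with $w_1=w_L=\sqrt\varepsilon$. They and the last term contribute $O(\sqrt\varepsilon)$, with a constant depending only on $H$. On the other strips, let $w$ approximate the continuous pointwise minimizer of the bracket. The right side then approaches

$$\sqrt{(1+2\alpha)\big(\alpha^2+(1-\alpha)^2\big)}\ \int_0^1H\sqrt{|H'|}\,dx.$$

As $\alpha\to1/3$, the coefficient tends to $\sqrt{25/27}=5/(3\sqrt3)$. Lemma 4.1 completes the proof. ∎

### B.9 Proof of Theorem 4.2

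Let $D$ be the total cost minus $Z^{\rm SO}$, and let $W$ be the total delay. Let $x_j$ be the flow rate through bottleneck $j$.

**Delay and idle capacity are controlled by $D$.** Put $P_i=(\delta T_i-c)_+$, $P_0=0$ and $p_j=P_j-P_{j-1}$. Each $p_j$ is nonnegative, nondecreasing before time $0$ and nonincreasing afterwards. For a commuter from origin $i$,

$$\sum_{j\le i}\big(p_j(t)-p_j(\sigma_j)\big)\le P_i(\min\{t,0\})-P_i(\min\{\tau,0\})\le\gamma_-(t-\tau).$$

It follows that

$$t-\tau+c(t)+\sum_{j\le i}p_j(\sigma_j)\ge(1-\gamma_-)(t-\tau)+\delta T_i.$$

Integrate over commuters and use $\sum_i\delta T_iQ_i-\sum_j\mu_j\int p_j=Z^{\rm SO}$. This gives

$$D\ge(1-\gamma_-)W+\sum_j\int p_j(\mu_j-x_j)\,dt.$$

Let $J=\Gamma(H(1))$ and $I_j=\int_J(\mu_j-x_j)\,dt$. For $j\ge2$, we have $p_j=\delta(T_j-T_{j-1})$ on $J$, which is at least a positive constant times $1/N$. Hence $W=O(D)$ and $\sum_{j\ge2}I_j=O(ND)$.

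**They cannot both be small.** Put $n=\lceil\sqrt N\rceil$ and $\ell=\varepsilon/n$. Call a commuter *slow* if $t-\tau>\ell$. Slow commuters have mass at most $W/\ell$. The other commuters of origin $i$ have $c(t)\in[\rho_i-\ell,\rho_i]$, where $\rho_i$ is their common cost. Their departure times therefore lie in two intervals of length $O(\ell)$.

For $2\le j\le N-n$, let section $j$ consist of the origins and bottlenecks $j,\dots,j+n-1$. A commuter enters it by departing from one of these origins or by passing bottleneck $j+n$, and leaves it by passing bottleneck $j$. Let $V_j(v)$ be the mass inside at time $v$. A commuter is in at most $n$ sections at once, so $\sum_j\int V_j\le nW$.

Consider the times $v$ for which $[v,v+\ell]$ lies in $J$ and avoids the $2n$ departure intervals of section $j$. For a sufficiently small fixed $\varepsilon$, they form a set of measure at least $H(1)/2$. For each such $v$,

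$$\int_v^{v+\ell}x_j\le V_j(v)+\mu_{j+n}\ell+\big(\text{slow departures from these origins in }[v,v+\ell]\big).$$

Integrating over these $v$ and summing over $j$ gives

$$\frac{H(1)}2\,\ell\sum_j(\mu_j-\mu_{j+n})\le\ell\sum_jI_j+2nW=O(\sqrt N\,D).$$

Since $\mu_j-\mu_{j+n}\ge n/(NH(0))$, the left side is bounded below by a positive constant. ∎

### B.10 Proof of Theorem 5.1

(a) Suppose that no cost increases. By (2) for group $K$, we have $C_{i,K}\le T_i$ for all $i$. We argue downward from $i=N$. If $m_j=\bar\mu_j$ almost everywhere on $\Gamma(T_j)$ for all $j>i$, then (1) gives $m_i\le\bar\mu_i$ on $\Gamma(T_i)$. Equality must hold almost everywhere, because $Q_i=\bar\mu_iT_i$ is served there. Thus $C_{i,k}=T_{i,k}$ for all $i,k$, and no cost decreases.

(b) Write $\rho_i=\bar c(C_i)$ and $\Gamma(C_i)=[a,b]$. Consider a commuter who leaves ramp $i$ at time $v$, leaves bottleneck $i$ at $\sigma$, and arrives at $t$. Since $t+c(t)$ is increasing,

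$$c(b)=\rho_i\ge t-v+c(t)\ge\sigma-v+c(\sigma)\ge c(v).$$

So $v,\sigma\in[a,b]$. By (3), $\mu_{i+1}(\sigma-v)\le\bar\mu_i(b-\sigma)$, and this is trivially true for $i=N$. The queue met by this commuter therefore has length

$$\mu_i(\sigma-v)\le\bar\mu_i(b-v).$$

By continuity, this bound on the queue also holds at the last entry time from ramp $i$. After that time, the inflow is at most $\mu_{i+1}$, and any queue drains at rate at least $\bar\mu_i$. Hence bottleneck $i$ has no queue at time $b$.

Now suppose that $C_i\le T_i$ for all $i$. Assume inductively that bottleneck $i+1$ discharges at capacity throughout $\Gamma(T_{i+1})$; for $i=N$ there is nothing to assume. The mass $Q_i+\mu_{i+1}C_i$ reaches bottleneck $i$ during $[a,b]$ and leaves it by time $b$. Thus $Q_i\le\bar\mu_iC_i$. This forces $C_i=T_i$, and bottleneck $i$ discharges at capacity throughout $\Gamma(T_i)$. No cost decreases.

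(c) Choose a $C^1$ function $\varphi\ge0$ with $\varphi(t^+(T_{1,1}))>0$. Let its support be a compact subset of $(0,t^+(T_1))$ that avoids $t^+(T_{j,l})$ for all $(j,l)\ne(1,1)$. For small $\varepsilon>0$, keep $m_j=\bar\mu_j$ for $j\ge2$, and define $m_1>0$ by

$$m_1\big(t-\varepsilon\varphi(t)\big)\,\big(1-\varepsilon\dot\varphi(t)\big)=\bar\mu_1+\mu_2\,\varepsilon\dot\varphi(t).$$

Let each ramp $i$ discharge at its metering rate on $\Gamma(T_i)$. For $t\in\Gamma(T_1)$, the mass reaching bottleneck 1 between $t^-(T_1)$ and $t-\varepsilon\varphi(t)$ is $\mu_1(t-t^-(T_1))$. The freeway delay for arrival at $t$ is therefore $\varepsilon\varphi(t)$, and no other bottleneck has a queue.

For $C\le T_i$, the mass from origin $i$ that arrives in $\Gamma(C)$ is

$$\bar\mu_1C+\mu_2\,\varepsilon\varphi(t^+(C))\quad(i=1),\qquad\quad\bar\mu_i\big(C-\varepsilon\varphi(t^+(C))\big)\quad(i\ge2).$$

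Let $C_{i,k}$ be the length at which this mass reaches $S_{i,k}$. Then $C_{1,1}<T_{1,1}$, while $C_{i,k}=T_{i,k}$ for every other pair.

Sort the groups as in B.1, and let the total delay be the function $u_i$ in (2). For small $\varepsilon$, the ramp delay $u_i-\varepsilon\varphi$ is positive in the interior of $\Gamma(T_i)$ and zero elsewhere. The ramp queueing condition therefore holds. The departure time condition and the monotonicity of $t-u_i(t)$ follow as in B.1. This is an equilibrium with the costs (2), so $\rho_{1,1}$ decreases strictly and all other costs are unchanged. ∎
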